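\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tnu}{\widetilde\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\braket}[1]{\left\langle #1\right\rangle}

\title{\textbf{Lata{\l}a's inequality up to the critical point of the SK model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the overlap $R_{12}$ of the Sherrington--Kirkpatrick model with Gaussian couplings, inverse temperature $\beta\le1$ and an arbitrary deterministic external field $h$. Writing $q$ for the replica-symmetric fixed point, we prove that
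\[
\E\braket{\exp\Big(cN\big\{(1-\beta^2+q)(R_{12}-q)^2+|R_{12}-q|^3\big\}\Big)}\le2
\]
for every $N$, with a universal $c>0$. This is a version of Lata{\l}a's inequality that remains valid at the critical point $(\beta,h)=(1,0)$ and has the correct order near it. At the critical point we also find the constant in the cubic tail: the averaged probability that $|R_{12}|\ge r$ is $\exp(-(\frac4{27}+o(1))Nr^3)$ for $(N^{-1}\log N)^{1/6}\ll r\ll1$, and the upper bound holds for $N^{-1/3}\ll r\ll 1$.
\end{abstract}

\section{Model and main results}

Let $\Sigma_N=\{-1,1\}^N$, and let $(g_{ij})_{i<j}$, $(z_i)_{i\le N}$ and $Z$ be independent standard Gaussian variables. Given $\beta\ge0$ and $h\in\R$, let $q\in[0,1)$ solve
\begin{equation}\label{eq:fixed}
q=\E\tanh^2(h+\beta\sqrt q\,Z).
\end{equation}
The solution is unique when $\beta\le1$. We work along the smart path
\begin{equation}\label{eq:path}
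H_{N,t}(\sigma):=\frac{\beta\sqrt t}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+\sum_{i=1}^N\big(h+\beta\sqrt{(1-t)q}\,z_i\big)\sigma_i,\qquad 0\le t\le1,
\end{equation}
whose endpoint $t=1$ is the SK model. Denote the Gibbs average by $\braket{\cdot}_t$ and put $\nu_t[F]:=\E\braket{F}_t$. For configurations $\sigma,\tau$ and replicas $\sigma^1,\sigma^2,\dots$, set
\[
R(\sigma,\tau):=\frac1N\sum_{i=1}^N\sigma_i\tau_i,\qquad R_{kl}:=R(\sigma^k,\sigma^l),\qquad Q_{kl}:=R_{kl}-q.
\]
The free energy and its replica-symmetric value are
\[
\phi_N:=\frac1N\E\log\sum_{\sigma}e^{H_{N,1}(\sigma)},\qquad
\phi^{\rm RS}:=\log2+\E\log\cosh(h+\beta\sqrt q\,Z)+\frac{\beta^2}4(1-q)^2.
\]

Lata{\l}a's inequality \cite[Vol.~I, Section~1.4]{Talagrand} states that
\begin{equation}\label{eq:Latala}
\nu_1\big[e^{\lambda NQ_{12}^2}\big]\le(1-2\lambda-4\beta^2)^{-1/2}\qquad\text{for }0\le2\lambda<1-4\beta^2 .
\end{equation}
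It has two notable features: the exponential moment is averaged over the disorder, and the constants do not depend on $h$. Kusuoka and Nakajima \cite{KN} recently carried the interpolation argument to the region
\[
\rho:=\beta^2\kappa(q)<1,\qquad \kappa(q):=\frac q{\operatorname{arctanh}q},\quad\kappa(0):=1.
\]
They use the Kearns--Saul inequality and a quadratically coupled free energy, an object also studied by Guerra and Toninelli \cite{GT}. They bound the quenched moment $\E\log\langle e^{\lambda NQ_{12}^2}\rangle_t$ for $\lambda$ of order $1-\rho$, with a constant larger than $\frac12e^{2\rho/(1-\rho)}$.

Their region contains all of $\{\beta\le1\}$ except the critical point $(1,0)$, and their estimate degenerates quickly near that point. On the line $\beta=1$, for example, $1-\rho\sim h^2/6$, so the constant is exponentially large in $h^{-2}$. We ask what the true form of \eqref{eq:Latala} is, uniformly over $\beta\le1$ and $h\in\R$. The answer is that the Gaussian exponent is of order $1-\beta^2+q$, which is much larger than $1-\rho$ on the line $\beta=1$, and that a cubic term survives when this exponent vanishes.

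\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for all $N\ge1$, $0\le\beta\le1$, $h\in\R$ and $t\in[0,1]$. With $\mu_t:=1-t\beta^2+q$,
\begin{equation}\label{eq:main}
\nu_t\Big[\exp\Big(cN\big(\mu_tQ_{12}^2+|Q_{12}|^3\big)\Big)\Big]\le2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:consequences}
\nu_t[Q_{12}^2]\le\frac{C}{N(\mu_t+N^{-1/3})},\qquad
0\le\phi^{\rm RS}-\phi_N\le\frac CN\log\Big(1+\frac1{\mu_1+N^{-1/3}}\Big).
\end{equation}
\end{theorem}

The second result identifies the coefficient of the cubic term for small deviations at the critical point.

\begin{theorem}\label{thm:constant}
Let $\beta=1$ and $h=0$, and let $r_N>0$ satisfy $r_N\to0$ and $Nr_N^3\to\infty$. Then
\begin{equation}\label{eq:constant}
\limsup_{N\to\infty}\frac1{Nr_N^3}\log\nu_1\big(|R_{12}|\ge r_N\big)\le-\frac4{27}.
\end{equation}
If in addition $Nr_N^6/\log N\to\infty$, then the limit exists and equals $-4/27$.
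\end{theorem}

\begin{remark}
Near $(1,0)$ we have $\mu_1\asymp1-\beta^2+|h|$. Put $\eps=1-\beta^2$. For fixed $h\ne0$, the limiting variance of $\sqrt NQ_{12}$ is given in \cite[Theorem~1.2]{KN2}. As $(\beta,h)\to(1,0)$ with $\beta\le1$, that expression is
\[
\frac{\eps^2+10\eps q+28q^2}{(\eps+2q)(\eps+4q)^2}+O(1)\asymp\frac1{\mu_1}.
\]
So the quadratic term in \eqref{eq:main} has the best possible order near the critical point. Theorem~\ref{thm:constant} shows the same for the cubic term at that point.
\end{remark}

For fixed parameters in the interior of the high-temperature region, sub-Gaussian bounds with unspecified constants are in \cite[Vol.~II, Chapters~11 and~13]{Talagrand}. Lopatto \cite{Lopatto} proved replica symmetry up to the Almeida--Thouless line, and \cite{KN2} gives $\nu_t[Q_{12}^2]=O(N^{-1})$ uniformly on compact subsets of the open Almeida--Thouless region with $h>0$. None of these bounds is uniform near $(1,0)$.

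At the point $(1,0)$ itself, Du and Huang \cite{DH} proved $\nu_1[R_{12}^2]\asymp N^{-2/3}$ and $\nu_1[\exp(cN^{1/3}|R_{12}|)]\le2$, and they found the limit law in \cite{DH2}. Their proofs go through the spherical model and the GOE edge. They predicted cubic decay for a spherical quantity \cite[(2.13)]{DH}, and they report in \cite[Remark~2.4]{DH} that Cheng, Liu, Shao and Xu followed this route for the free energy in the zero-field critical window. Tierz \cite[Appendix~C]{Tierz} points out that a bound on $\nu_1[\exp(aN^{2/3}R_{12}^2)]$ does not follow from the linear exponential moment. Theorem~\ref{thm:main} gives such a bound for every $a$.

Our proof uses no random matrix theory. Its main step is an upper bound on a negative moment of the partition function, with the exact constant in its cubic term (Proposition~\ref{prop:negative}). The reduction of the overlap law to a negative moment by a Gaussian shift is taken from \cite[Lemma~2.1]{DH}. Log-concavity of tilted disorder laws is used in \cite{DH,AL}, and together with the Brascamp--Lieb inequality in \cite{EA}. Variance bounds for functions that are odd in the couplings of one spin appear in \cite{LR}, and related finite-size susceptibility bounds in \cite{Tierz}.

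We prove no uniform estimate for $\beta>1$, although Proposition~\ref{prop:coupling} gives an explicit version of \eqref{eq:Latala} in the whole region $\rho<1$. We expect equality in \eqref{eq:constant} without the additional assumption, but do not prove it.

\section{Proof of the main theorem}

Constants $c,C>0$, and those implicit in $O(\cdot)$, are universal unless they carry a subscript. Section~\ref{sec:coupling} handles parameters away from the critical point. Near that point, Sections~\ref{sec:negative} and~\ref{sec:local} control deviations larger than a small multiple of $\mu_t$, and a cavity argument in Section~\ref{sec:cavity} controls the rest.

\subsection{Annealed quadratic-coupling estimate}\label{sec:coupling}

We start from the endpoint estimate of \cite[Section~2.1]{KN}, which is a consequence of the Kearns--Saul inequality:
\begin{equation}\label{eq:KS}
\nu_0\big[e^{\Lambda NQ_{12}^2/2}\big]\le(1-\kappa(q)\Lambda)^{-1/2}\qquad\text{for }0\le\Lambda<1/\kappa(q).
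\end{equation}
Lata{\l}a differentiates the first moment of $\langle e^{\Lambda NQ_{12}^2/2}\rangle_t$, while \cite{KN} differentiates its logarithm. We use a fractional moment whose exponent varies along the path.

\begin{proposition}\label{prop:coupling}
Let $\beta\ge0$, $h\in\R$, $t\in[0,1]$ and $\Lambda>0$ satisfy $\kappa(q)(\Lambda+t\beta^2)<1$. Put $\gamma:=\Lambda/(\Lambda+3t\beta^2)$. Then
\[
\nu_t\big[e^{\gamma\Lambda NQ_{12}^2/2}\big]\le\E\Big[\braket{e^{\Lambda NQ_{12}^2/2}}_t^{\gamma}\Big]\le\big(1-\kappa(q)(\Lambda+t\beta^2)\big)^{-1/2}.
\]
\end{proposition}

\begin{proof}
The first inequality is Jensen's. For $0\le s\le t$, set
\[
\Lambda_s:=\Lambda+\beta^2(t-s),\qquad\gamma_s:=\frac{\Lambda_s}{3\Lambda_0-2\Lambda_s}\in(0,1],\qquad W_s:=\braket{e^{\Lambda_sNQ_{12}^2/2}}_s .
\]
Then $\gamma_0=1$, $\gamma_t=\gamma$ and $\gamma_s'=-\beta^2\gamma_s(1+2\gamma_s)/\Lambda_s$. Given the disorder, let $[\,\cdot\,]$ average over two independent pairs $(\sigma^1,\sigma^2)$, $(\sigma^3,\sigma^4)$ from the two-replica Gibbs measure tilted by $e^{\Lambda_sNQ_{12}^2/2}$, and two further independent replicas $\sigma^5,\sigma^6$ from $\braket{\cdot}_s$.

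The $s$-derivative of the covariance of $H_{N,s}$ is $\frac{\beta^2N}2(R(\sigma,\tau)-q)^2$ plus a constant. By Gaussian integration by parts, the dependence of $H_{N,s}$ on $s$ contributes
\[
\frac{\beta^2N\gamma_s}2\,\E\Big(W_s^{\gamma_s}\big[Q_{12}^2-2(1-\gamma_s)Q_{13}^2-4\gamma_sQ_{15}^2+(1+2\gamma_s)Q_{56}^2\big]\Big)
\]
to $\frac{d}{ds}\E W_s^{\gamma_s}$. The dependence of $\Lambda_s$ on $s$ cancels the first term, and the next two terms are nonpositive. Jensen's inequality gives $\frac N2[Q_{56}^2]\le\Lambda_s^{-1}\log W_s$. Hence
\[
\frac d{ds}\E W_s^{\gamma_s}\le\Big(\gamma_s'+\frac{\beta^2\gamma_s(1+2\gamma_s)}{\Lambda_s}\Big)\E\big(W_s^{\gamma_s}\log W_s\big)=0,
\]
and \eqref{eq:KS} completes the proof.
\end{proof}

Since $\gamma\Lambda\ge\Lambda-3t\beta^2$, this proposition contains \eqref{eq:Latala}.

\subsection{Negative moment estimate}\label{sec:negative}

For $b\in[0,1]$ and $\mathbf v=(v_i)\in[0,\infty)^N$, consider the auxiliary Hamiltonian and its covariance
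\[
X(\sigma):=\sqrt{\frac bN}\sum_{i<j}g_{ij}\sigma_i\sigma_j+\sum_i\sqrt{v_i}\,z_i\sigma_i,\qquad
K(\sigma,\tau):=\frac b2\big(NR(\sigma,\tau)^2-1\big)+\sum_iv_i\sigma_i\tau_i .
\]
Put $\eps:=1-b$, $\bar v:=N^{-1}\sum_iv_i$, and
\[
\xi(\sigma):=e^{X(\sigma)-K(\sigma,\sigma)/2},\qquad Y:=2^{-N}\sum_\sigma\xi(\sigma),\qquad G_n(b,\mathbf v):=\log\E Y^{-n}\quad(n\ge0).
\]
Since $\E Y=1$, we have $G_n\ge0$. In this subsection, $\braket{\cdot}$ is the Gibbs average of $X$ and $m_i:=\braket{\sigma_i}$. We write $\tE$ for the expectation under the disorder law tilted by $Y^{-n}$, and $\tnu:=\tE\braket{\cdot}$. Gaussian integration by parts gives
\begin{equation}\label{eq:Gderivatives}
\partial_bG_n=\frac{n(n+1)}4\big(N\tnu[R_{12}^2]-1\big),\qquad\partial_{v_i}G_n=\frac{n(n+1)}2\,\tE m_i^2 .
\end{equation}
The Cameron--Martin formula gives
\begin{equation}\label{eq:CM}
\E\big[Y^{-n}\braket{\mathbf 1_{\{R_{12}=r\}}}\big]=4^{-N}\!\!\sum_{R(\sigma^1,\sigma^2)=r}\!\!e^{K(\sigma^1,\sigma^2)}\,\E\Big(2^{-N}\sum_\tau\xi(\tau)e^{K(\tau,\sigma^1)+K(\tau,\sigma^2)}\Big)^{-n-2}.
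\end{equation}
Here and below, $r$ is a possible value of $R_{12}$. By Stirling's formula, the proportion $p_N(r)$ of pairs with overlap $r$ satisfies
\begin{equation}\label{eq:binomial}
(N+1)^{-1}e^{-Nr^2/2-Nr^4}\le p_N(r)\le CN^{-1/2}e^{-Nr^2/2-Nr^4/12}.
\end{equation}

For $v\ge0$, let $\theta_\eps(v)\ge0$ solve $\eps\theta+4\theta^2=v$, and define
\[
\Gamma_\eps(v):=\max_{\theta\ge0}\Big(3v\theta-\frac32\eps\theta^2-4\theta^3\Big).
\]
Then $\Gamma_\eps(0)=0$, $\Gamma_\eps'(v)=3\theta_\eps(v)\le\frac32\sqrt v$, and $\Gamma_0(v)=v^{3/2}$.

\begin{proposition}\label{prop:negative}
There is a universal $\Delta_0>0$ such that, if $N^{-1/3}\le\Delta\le\Delta_0$, $\eps\le\Delta$ and $\max_iv_i\le\Delta^2$, then
\[
G_2(b,\mathbf v)\le\frac12\log N+C+N\Gamma_\eps(\bar v)+CN\Delta^{7/2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a one-site inequality.} The Brascamp--Lieb inequality \cite[Theorem~4.1]{BL} states that a probability measure with density proportional to $e^{-V}$, where $\nabla^2V>0$, satisfies $\Var f\le\int\nabla f\cdot(\nabla^2V)^{-1}\nabla f$.

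Fix a site $i$ and condition on all the disorder except $\zeta:=((g_{ij})_{j\ne i},z_i)$. The part of $X$ that involves $\zeta$ or $\sigma_i$ is $\sigma_i\,\zeta\cdot u$, where
\[
u:=\big((\sqrt{b/N}\,\sigma_j)_{j\ne i},\sqrt{v_i}\big).
\]
Thus $Y$ is even in $\zeta$, and $\nabla^2\log Y$ is the Gibbs covariance matrix $\mathcal H_i\ge0$ of the vector $\sigma_iu$. Let $F$ be a function of $(\sigma_j)_{j\ne i}$. Then $f:=Y\braket{\sigma_iF}$ is odd in $\zeta$, and $\nabla f=Y\braket{Fu}$. In particular, $f$ has mean zero for the density proportional to $Y^{-n-2}e^{-|\zeta|^2/2}$. Apply the Brascamp--Lieb inequality to this density and integrate over the remaining disorder. This gives
\begin{equation}\label{eq:onesite}
\tE\braket{\sigma_iF}^2\le\tE\Big[\braket{Fu}\cdot\big(\mathrm{Id}+(n+2)\mathcal H_i\big)^{-1}\braket{Fu}\Big]\le\tE\,|\braket{Fu}|^2 .
\end{equation}
The choice $F=1$ yields
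\begin{equation}\label{eq:mi}
\tE m_i^2\le v_i+\tnu[R_{12}].
\end{equation}
When $\mathbf v=0$, the choice $F=\sigma_j$ with $j\ne i$ and symmetry between sites yield $\tnu[R_{12}^2]\le N^{-1}+b\,\tnu[R_{12}^2]$. So $N\tnu[R_{12}^2]\le\min\{N,(1-b)^{-1}\}$ when $\mathbf v=0$, and \eqref{eq:Gderivatives} implies
\begin{equation}\label{eq:crude}
G_2(b,0)\le\frac32\log\frac1{1-b},\qquad G_4(b,\mathbf v)\le5(1+\log N)+10N\Delta^2 .
\end{equation}
From now on, the tilt is by $Y^{-2}$.

\emph{Step 2: a rough bound on the overlap.} We have $K(\tau,\sigma)\ge-\frac12-N\Delta^2$ and $\E Y^{-2}\ge1$. Therefore \eqref{eq:CM}, \eqref{eq:binomial} and \eqref{eq:crude} give
\[
\tnu(R_{12}=r)\le CN^5\exp\big(-Nr^4/12+19N\Delta^2\big).
\]
Take $\eta:=C_1\Delta^{1/2}$, where $C_1\ge1$ is a large universal constant. Since $N\Delta^2\ge N^{1/3}$, we get $\tnu(|R_{12}|\ge\eta)\le N^{-2}\le\Delta^6$. Let $M:=N^{-1}(\braket{\sigma_j\sigma_k})_{j,k\le N}$, so that $\|M\|^2\le\operatorname{tr}M^2=\braket{R_{12}^2}$. By Markov's inequality, the event $\mathcal E:=\{\|M\|\le2\eta\}$ fails with tilted probability at most $\Delta^5$.

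\emph{Step 3: the self-consistent inequality.} We now keep the Hessian in \eqref{eq:onesite}, with $F=1$. Write $a_i:=\braket u$ and $L(\sigma):=N^{-1}\sum_jm_j\sigma_j$. Then
\[
|a_i|^2\le b\braket{R_{12}}+v_i,\qquad\braket L=\braket{R_{12}},\qquad\braket{L^2}=\braket{R_{12}R_{13}} .
\]
On $\mathcal E$ we have $\|\mathcal H_i\|\le\|M\|+v_i\le3\eta$, and so $(\mathrm{Id}+4\mathcal H_i)^{-1}\le\mathrm{Id}-4(1+12\eta)^{-1}\mathcal H_i$. Next, $\sigma_i\,u\cdot a_i=b\sigma_iL+v_i\sigma_i-bm_i/N$. With $\Var$ denoting the Gibbs variance, this implies
\[
a_i\cdot\mathcal H_ia_i=\Var(b\sigma_iL+v_i\sigma_i)\ge(1-\eta)b^2\Var(\sigma_iL)-\eta^{-1}\Delta^4 .
\]
The linear map $T\psi:=N^{-1/2}\braket{\sigma\psi}$, from $L^2$ of the Gibbs measure to $\R^N$, satisfies $TT^*=M$. Hence
\[
\frac1N\sum_i\Var(\sigma_iL)=\braket{L^2}-|TL|^2\ge(1-\|M\|)\braket{L^2}.
\]
Average \eqref{eq:onesite} over $i$. Use the bounds above on $\mathcal E$, and use $\mathcal H_i\ge0$ and $|L|\le1$ on its complement. We obtain
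\[
\eps\,\tnu[R_{12}]+4(1-C\eta)\,\tnu[R_{12}R_{13}]\le\bar v+C\Delta^{7/2}.
\]
Both terms on the left are nonnegative if $\Delta_0$ is small. Thus $\tnu[R_{12}R_{13}]\le C\Delta^2$, and the error $C\eta\,\tnu[R_{12}R_{13}]$ is at most $C\Delta^{5/2}$. As $\tnu[R_{12}R_{13}]\ge\tnu[R_{12}]^2$, we conclude that
\begin{equation}\label{eq:selfconsistent}
\tnu[R_{12}R_{13}]\le C\Delta^2,\qquad\tnu[R_{12}]\le\theta_\eps\big(\bar v+C\Delta^{5/2}\big)\le C\Delta .
\end{equation}
Integrate \eqref{eq:Gderivatives} along $\lambda\mathbf v$, $0\le\lambda\le1$. By \eqref{eq:mi} and \eqref{eq:selfconsistent},
\begin{equation}\label{eq:increment}
\begin{aligned}
G_2(b,\mathbf v)-G_2(b,0)&\le3N\Delta^4+3N\bar v\int_0^1\theta_\eps\big(\lambda\bar v+C\Delta^{5/2}\big)\,d\lambda\\
&\le N\Gamma_\eps(\bar v)+CN\Delta^{7/2}.
\end{aligned}
\end{equation}

\emph{Step 4: zero field.} It remains to prove $G_2(b,0)\le\frac12\log N+C$. For $b\le b_0:=1-N^{-1/3}$, this is \eqref{eq:crude}. Let $b\in[b_0,1]$ and $V:=N^{-2/3}$, and consider constant variances $v_i=v\in[0,V]$. Then \eqref{eq:selfconsistent} and \eqref{eq:increment} apply with $\Delta=N^{-1/3}$. Integration by parts gives
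\begin{align*}
\frac1N\partial_v\tnu[R_{12}]&=\tnu[R_{12}^2]-8\tnu[R_{12}R_{13}]+10\tnu[R_{12}R_{34}]-3\tnu[R_{12}]^2\\
&\ge\tnu[R_{12}^2]-8\tnu[R_{12}R_{13}],
\end{align*}
because $\tnu[R_{12}R_{34}]\ge\tnu[R_{12}]^2$. Hence $\int_0^V\tnu[R_{12}^2]\,dv\le CN^{-4/3}$. By \eqref{eq:crude} and \eqref{eq:increment}, we also have $G_2(b_0,v)\le\frac12\log N+C$. Since $G_2$ is nondecreasing in $v$,
\[
G_2(b,0)\le\frac1V\int_0^VG_2(b,v)\,dv\le\frac12\log N+C+\frac{3N}{2V}(1-b_0)\,CN^{-4/3}\le\frac12\log N+C .\qedhere
\]
\end{proof}

\subsection{Local estimate for the overlap law}\label{sec:local}

We first show that small deterministic fields can be replaced by Gaussian ones. Add $\sum_ih_i\sigma_i$ to $X$, and let $Y(\mathbf h):=2^{-N}\sum_\sigma\xi(\sigma)e^{\sum_ih_i\sigma_i}$.

\begin{lemma}\label{lem:replace}
Let $F(\mathbf h)$ be either $\E Y(\mathbf h)^{-2}$ or the averaged Gibbs probability of $\{R_{12}=r\}$ in this model. If $\max_i|h_i|$ is below a universal constant, then
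\[
F(\mathbf h)\le e^{C\sum_ih_i^4}\,\E F(h_1z_1',\dots,h_Nz_N'),
\]
where the $z_i'$ are new independent standard Gaussian variables.
\end{lemma}

\begin{proof}
Changing the signs of $\sigma_i$, $z_i$ and all couplings at site $i$ shows that $F$ is even in $h_i$. Direct differentiation gives $|\partial_i^kF|\le CF$ for $k\le4$. Both properties persist when other coordinates are averaged. As a function of one coordinate, $F$ therefore satisfies
\[
F(x)=F(0)\big(1+\alpha x^2+O(x^4e^{C|x|})\big),\qquad|\alpha|\le C.
\]
Thus $F(x)\le e^{Cx^4}\E F(xZ)$ for small $x$. Replace the coordinates one at a time.
\end{proof}

Return to \eqref{eq:path} with $\beta\le1$. For the rest of this section, put
\[
b:=t\beta^2,\qquad\eps:=1-b,\qquad\mu:=\mu_t=\eps+q,\qquad v:=h^2+(1-t)\beta^2q,\qquad v_0:=\eps q+2q^2 .
\]
Suppose that $\mu$ is small. Since $q\ge\frac12\tanh^2h$, we have $h^2\le Cq$. Expanding \eqref{eq:fixed} gives
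\[
q=h^2+\beta^2q-\tfrac23\big(h^4+6h^2\beta^2q+3\beta^4q^2\big)+O(q^3).
\]
Now $1-\beta^2\le\eps$ and $h^2+\beta^2q=v+bq$, so
\begin{equation}\label{eq:v}
h^2=O(\mu^2),\qquad v=v_0+O(\mu^3).
\end{equation}
For $p,p'\in\R$, define
\[
E(p,p'):=-\frac\eps2r^2+v_0r+2(\eps-r)p^2+2(\eps+r)p'^2-4v_0p+\Gamma_\eps\big(v_0+2p^2+2p'^2\big).
\]

\begin{proposition}\label{prop:local}
If $\Delta:=N^{-1/3}+\mu+|p|+|p'|$ is below a universal constant, then for every $r$,
\[
\nu_t(R_{12}=r)\le CN^{-2/3}\exp\Big(N\Big\{E(p,p')-\frac{r^4}{12}+C\Delta(\Delta+|r|)\big(\Delta^{3/2}+N^{-1/3}\big)\Big\}\Big).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:replace} and \eqref{eq:v}, we may pass to the auxiliary model with $v_i=v$, at the cost of a factor $e^{CN\mu^4}$. Use \eqref{eq:CM} with $n=0$. By the sign symmetry, we may take $\sigma^1\equiv1$, and $\sigma^2=1$ exactly on a fixed set $S$ of size $N(1+r)/2$. Put
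\[
A(\tau):=\frac1N\sum_{i\in S}\tau_i,\qquad B(\tau):=\frac1N\sum_{i\notin S}\tau_i .
\]
The averaged probability of $\{R_{12}=r\}$ in the auxiliary model is then exactly
\begin{equation}\label{eq:planted}
p_N(r)\,e^{3b/2+bNr^2/2+Nvr}\,\E Y_r^{-2},\qquad Y_r:=2^{-N}\sum_\tau\xi(\tau)e^{bN(A^2+B^2)+2NvA}.
\end{equation}
Let $Y(x,y)$ denote $Y(\mathbf h)$ with $h_i=x$ on $S$ and $h_i=y$ off $S$. Linearizing the squares gives
\[
Y_r=\frac N{4\pi b}\iint e^{-N((x-2v)^2+y^2)/(4b)}\,Y(x,y)\,dx\,dy .
\]
Restrict the integral to the square $\mathcal S$ with center $(2p,2p')$ and side $N^{-1/3}$. Jensen's inequality yields
\[
\E Y_r^{-2}\le CN^{-2/3}\sup_{(x,y)\in\mathcal S}e^{N((x-2v)^2+y^2)/(2b)}\,\E Y(x,y)^{-2}.
\]
Set $w:=\frac{1+r}2x^2+\frac{1-r}2y^2$. Apply Lemma~\ref{lem:replace}, and then Proposition~\ref{prop:negative} with $C\Delta$ in place of $\Delta$. For $(x,y)\in\mathcal S$, we get
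\begin{equation}\label{eq:Yxy}
\E Y(x,y)^{-2}\le CN^{1/2}\exp\big(N\{-w+\Gamma_\eps(v+w)+C\Delta^{7/2}\}\big),
\end{equation}
where the term $-w$ comes from the normalization of $\xi$.

The factor $N^{1/2}$ cancels the factor $N^{-1/2}$ in \eqref{eq:binomial}. The remaining exponent, divided by $N$, is at most
\[
-\frac\eps2r^2-\frac{r^4}{12}+vr+\frac{(x-2v)^2+y^2}{2b}-w+\Gamma_\eps(v+w)+C\Delta^{7/2}.
\]
Use $b^{-1}=1+\eps+O(\Delta^2)$, \eqref{eq:v} and the bound on $\Gamma_\eps'$. The last display becomes
\[
E(x/2,y/2)-\frac{r^4}{12}+O\big(\Delta^{7/2}+|r|\Delta^3\big).
\]
Finally, $E(x/2,y/2)=E(p,p')+O(N^{-1/3}\Delta(\Delta+|r|))$ on $\mathcal S$.
\end{proof}

Define
\[
I(\eps,q,r):=-\min\big\{E(p,p'):|p|,|p'|\le2(\eps+q+|r|)\big\}.
\]
This function is continuous and homogeneous of degree three on $\{\eps,q\ge0,\ r\in\R\}$. Since $\theta_\eps(v_0+2q^2)=q$, we have
\[
E(q,0)=-\frac\eps2(r-q)^2,\qquad\partial_pE(q,0)=-4q(r-q).
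\]
So $I>0$ whenever $r\ne q$ and $\eps+q>0$. In the remaining case,
\begin{equation}\label{eq:Icritical}
I(0,0,r)=\max_{w\ge0}\big(|r|w-w^{3/2}\big)=\frac4{27}|r|^3 .
\end{equation}
We apply Proposition~\ref{prop:local} in two ways. If $D:=N^{-1/3}+\mu+|r|$ is small, the minimizing $(p,p')$ gives
\begin{equation}\label{eq:small}
\nu_t(R_{12}=r)\le CN^{-2/3}\exp\big(-NI(\eps,q,r)+CND^{7/2}+C(ND^3)^{2/3}\big).
\end{equation}
If only $N^{-1/3}+\mu$ is small, the choice $p=p'=0$ gives
\begin{equation}\label{eq:large}
\nu_t(R_{12}=r)\le CN^{-2/3}\exp\big(-Nr^4/12+CN(N^{-1/3}+\mu)^2\big).
\end{equation}

\begin{corollary}\label{cor:tail}
For every $\eta>0$ there are $c_\eta,C_\eta,\delta_\eta>0$ such that, if $\mu\le\delta_\eta$ and $|r-q|\ge\eta\mu$, then
\[
\nu_t(R_{12}=r)\le C_\eta N^{-2/3}e^{-c_\eta N|r-q|^3}.
\]
\end{corollary}

\begin{proof}
By increasing $C_\eta$, we may assume that $N$ is large in terms of $\eta$. Put $d:=|r-q|$. Homogeneity and compactness give $I\ge c_\eta'd^3$ when $d\ge\eta\mu$. In that range we also have $ND^3\le C_\eta'(1+Nd^3)$. Hence \eqref{eq:small} proves the claim when $D\le D_\eta$, for a small $D_\eta>0$. If $D>D_\eta$ and $N^{-1/3}+\mu$ is small enough, then $|r|\ge D_\eta/2$, and \eqref{eq:large} proves the claim.
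\end{proof}

The possible values of $R_{12}$ are $2/N$ apart. Summing over them, we get
\begin{equation}\label{eq:tail}
\nu_t\Big[\big(1+N|Q_{12}|^3\big)e^{c_\eta N|Q_{12}|^3/2}\,\mathbf 1_{\{|Q_{12}|\ge\eta\mu\}}\Big]\le C_\eta\qquad\text{for }\mu\le\delta_\eta .
\end{equation}

\subsection{Overlap concentration: Proof of \eqref{eq:main}}\label{sec:cavity}

It suffices to prove \eqref{eq:main} with a universal constant in place of $2$, since Jensen's inequality then allows us to decrease $c$. Let $\delta\in(0,1)$ be a small universal constant, to be fixed below.

Suppose first that $\mu\ge\delta$. We have $\kappa(q)^{-1}\ge1+q^2/3$ and $\eps+q^2/3\ge\delta^2/12$. So $\Lambda:=\delta^2/24$ satisfies $\kappa(q)(\Lambda+b)\le1-\delta^2/32$. Proposition~\ref{prop:coupling} then proves the claim, because $\mu\le2$ and $|Q_{12}|\le2$.

If $\mu=0$, the claim is \eqref{eq:tail}. Assume now that $0<\mu\le\delta$. We use Talagrand's cavity method \cite[Vol.~I, Sections~1.6 and~1.8]{Talagrand}, keeping track of the dependence on $\mu$. For $0\le\lambda\le\mu$, set
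\begin{gather*}
f(x):=xe^{\lambda Nx^2},\qquad e_\lambda:=e^{\lambda NQ_{12}^2},\qquad U_{kl}:=\nu_t[f(Q_{12})Q_{kl}],\\
\mathcal R:=\frac1N\nu_t[e_\lambda]+(\lambda+\mu^2)U_{12}+\nu_t\big[|Q_{12}|^3e_\lambda\big].
\end{gather*}
Write $\chi_{kl}:=\sigma_N^k\sigma_N^l$, $Q_{kl}^-:=Q_{kl}-\chi_{kl}/N$ and $f^-:=f(Q_{12}^-)$. We need three elementary bounds:
\begin{equation}\label{eq:elementary}
\nu_t\big[|f(Q_{12})-f^-|\big]\le C\mathcal R,\qquad\nu_t\big[|f^-Q_{kl}^-Q_{k'l'}^-|\big]\le C\mathcal R,\qquad|U_{kl}|\le2U_{12}.
\end{equation}
The first follows from the mean value theorem, since a shift by $1/N$ changes $\lambda Nx^2$ by $O(1)$. For the other two, bound each overlap factor by the largest one in absolute value, and use that all pairs of distinct replicas have the same law.

For $s\in[0,1]$, let $\nu^{(s)}$ be the averaged Gibbs expectation obtained by replacing $\sqrt{b/N}\sum_{i<N}g_{iN}\sigma_i\sigma_N$ in \eqref{eq:path} with
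\[
\sigma_N\Big(\sqrt{sb/N}\sum_{i<N}g_{iN}\sigma_i+\sqrt{(1-s)bq}\,Z\Big).
\]
Put $T_{kl}:=\chi_{kl}Q_{kl}^-$. For a function $F$ of $n$ replicas, integration by parts gives
\begin{equation}\label{eq:cavity}
\frac d{ds}\nu^{(s)}[F]=b\,\nu^{(s)}\Big[F\Big(\sum_{k<l\le n}T_{kl}-n\sum_{k\le n}T_{k,n+1}+\frac{n(n+1)}2T_{n+1,n+2}\Big)\Big].
\end{equation}
In particular, $\nu^{(s)}[F]\le C_n\nu_t[F]$ for $F\ge0$.

At $s=0$, the last spin is independent of the others, and its field has the law of $h+\beta\sqrt q\,Z$. Let $\hat q:=\E\tanh^4(h+\beta\sqrt q\,Z)=O(\mu^2)$. Then $\nu^{(0)}[\chi_{kl}]=q$, and $\nu^{(0)}[(\chi_{kl}-q)\chi_{k'l'}]$ equals $1-q^2$, $q-q^2$ or $\hat q-q^2$ when the two pairs share two, one or no indices. After multiplication by $b$, these values are $1-\eps$, $q$ and $0$, up to $O(\mu^2)$.

Symmetry between sites and \eqref{eq:elementary} give $U_{kl}=\nu^{(1)}[f^-(\chi_{kl}-q)]+O(\mathcal R)$. Expand this expression at $s=0$. Its value there is zero, and its second derivative is $O(\mathcal R)$ by \eqref{eq:cavity} and \eqref{eq:elementary}. The same two displays show that, in the first derivative, $\nu^{(0)}[f^-Q_{k'l'}^-]=U_{k'l'}+O(\mathcal R)$. Taking $kl=12,13,34$, with $n=2,3,4$ respectively, we find
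\[
\begin{pmatrix}\eps&4q&0\\-q&\eps+2q&3q\\0&-4q&\eps+8q\end{pmatrix}\begin{pmatrix}U_{12}\\U_{13}\\U_{34}\end{pmatrix}=O(\mathcal R).
\]
The determinant is $(\eps+2q)(\eps+4q)^2\ge\mu^3$, and the cofactors are $O(\mu^2)$. Therefore $\mu U_{12}\le C_0\mathcal R$ for a universal $C_0\ge1$.

Fix $\eta:=1/(4C_0)$, take $\delta\le\min\{\eta,\delta_\eta\}$, and let $c_1:=\eta\min\{1,c_\eta/2\}$. For $\lambda\le c_1\mu$, we have $\lambda Q_{12}^2\le c_\eta|Q_{12}|^3/2$ on $\{|Q_{12}|\ge\eta\mu\}$. So \eqref{eq:tail} gives
\[
\nu_t\big[|Q_{12}|^3e_\lambda\big]\le\eta\mu U_{12}+\frac CN .
\]
Since $e_\lambda\ge1$, it follows that $\mu U_{12}\le\frac34\mu U_{12}+CN^{-1}\nu_t[e_\lambda]$. In other words,
\[
\frac d{d\lambda}\log\nu_t[e_\lambda]=\frac{NU_{12}}{\nu_t[e_\lambda]}\le\frac C\mu\qquad\text{for }0\le\lambda\le c_1\mu .
\]
Hence $\nu_t[e^{c_1\mu NQ_{12}^2}]\le C$. This controls the exponential in \eqref{eq:main} on $\{|Q_{12}|<\eta\mu\}$, and \eqref{eq:tail} controls it on the complement. The proof of \eqref{eq:main} is complete.

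\subsection{Replica symmetric free energy: Proof of \eqref{eq:consequences}}

By \eqref{eq:main} and Jensen's inequality, both $N\mu_t\nu_t[Q_{12}^2]$ and $N\nu_t[|Q_{12}|^3]$ are at most $C$. This gives the first bound in \eqref{eq:consequences}. Guerra's sum rule, in the form of \cite[Section~2.4]{KN}, now gives
\[
0\le\phi^{\rm RS}-\phi_N=\frac{\beta^2}4\int_0^1\nu_t[Q_{12}^2]\,dt\le\frac CN\int_0^1\frac{\beta^2\,dt}{\mu_t+N^{-1/3}}=\frac CN\log\Big(1+\frac{\beta^2}{\mu_1+N^{-1/3}}\Big).
\]
This proves Theorem~\ref{thm:main}.

\section{The critical constant: Proof of Theorem~\ref{thm:constant}}

In this section $\beta=t=1$ and $h=0$. The SK model is then the auxiliary model with $b=1$ and $\mathbf v=0$.

\subsection{Upper bound}

Fix $a\in(0,4/27)$. By \eqref{eq:Icritical} and \eqref{eq:small}, there is $r_a>0$ such that, for large $N$,
\[
\nu_1(R_{12}=r)\le C_aN^{-2/3}e^{-aN|r|^3}\qquad\text{for }|r|\le r_a .
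\]
By \eqref{eq:large}, the event $\{|R_{12}|>r_a\}$ has probability exponentially small in $N$. Sum over $|r|\ge r_N$, using $|r|^3\ge r_N^3+(|r|-r_N)^3$. This gives $\nu_1(|R_{12}|\ge r_N)\le C_ae^{-aNr_N^3}$ for large $N$. Letting $a\uparrow4/27$ proves \eqref{eq:constant}.

\subsection{Lower bound}

Assume that $Nr_N^6/\log N\to\infty$. Choose a possible overlap $r\in[r_N,r_N+2/N]$, and put $s:=r/3$. By \eqref{eq:binomial} and \eqref{eq:planted}, it suffices to prove
\begin{equation}\label{eq:goal}
\log\E Y_r^{-2}\ge-(4+o(1))Ns^3 .
\end{equation}

\emph{Step 1: reduction to products of negative powers.} Let $(x_j,y_j)_{j\in\mathcal J}$ list the possible values of $(2A,2B)$, together with one extra point $(x_*,y_*):=(2\sqrt2\,s,0)$. These points lie in $[-2,2]^2$, and $|\mathcal J|\le CN^2$. Define
\[
L_j:=\frac N2(x_j^2+y_j^2)-2\log Y(x_j,y_j),\qquad\Psi(\pi):=\log\E e^{\sum_j\pi_jL_j},
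\]
where $\pi$ is a probability vector on $\mathcal J$. At $(x,y)=(2A,2B)$ we have $A^2+B^2=xA+yB-(x^2+y^2)/4$. Hence $Y_r\le\sum_je^{-L_j/2}$, and so $Y_r^{-2}\ge|\mathcal J|^{-2}e^{\min_jL_j}$.

Each $L_j$ is a concave $\sqrt{2N}$-Lipschitz function of $(g_{ij})$, and $\Psi$ is convex. Let $\pi^\circ$ minimize $\Psi$. Put $L^\circ:=\sum_j\pi_j^\circ L_j$, and let $\E^\circ$ be the expectation tilted by $e^{L^\circ}$. First-order optimality gives $\E^\circ[L_j-L^\circ]\ge0$ for every $j$.

The tilted law has a log-concave density with respect to the standard Gaussian measure. Under such a law, an $\ell$-Lipschitz function is sub-Gaussian about its mean with variance proxy $\ell^2$ \cite[Chapter~5]{Ledoux}. Thus $\E^\circ\min_j(L_j-L^\circ)\ge-C\sqrt{N\log N}$. By Jensen's inequality,
\begin{equation}\label{eq:minimax}
\log\E Y_r^{-2}\ge\min_\pi\Psi(\pi)-C\sqrt{N\log N}=\min_\pi\Psi(\pi)-o(Ns^3).
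\end{equation}
This is the only step that needs the full strength of the extra assumption on $r_N$.

\emph{Step 2: interpolation.} Write $x_j=2\sqrt2\,s\,\hat x_j$, and set
\[
\psi_j:=\operatorname{sgn}(\hat x_j)\min\big\{|\hat x_j|^{1/2},2\big\},\qquad\varphi_j:=\sqrt s\,\psi_j .
\]
For a quantity $F_j$ indexed by $\mathcal J$, let $\overline F:=\sum_jk_jF_j$, where $k_j:=2\pi_j$. Put $M_n:=\overline{\varphi^n}$.

In the $j$th partition function, replace $X(\tau)$ by $\sqrt u\,X(\tau)+\sqrt{1-u}\,\varphi_j\sum_iz_i\tau_i$, and normalize the exponential to have mean one as before. Call the result $Y_j(u)$. The $u$-derivative of the covariance between systems $j$ and $l$, at configurations with overlap $R$, is
\[
\tfrac12(NR^2-1)-N\varphi_j\varphi_lR\ge-\tfrac12\big(N\varphi_j^2\varphi_l^2+1\big).
\]
By integration by parts, $\frac d{du}\log\E\prod_jY_j(u)^{-k_j}$ is a sum of averages of these derivatives, with the nonnegative weights $\frac12(k_jk_l+k_j\mathbf 1_{\{j=l\}})$. At $u=0$ the sites are independent. Writing $\ell:=\log\cosh$, we obtain
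\begin{equation}\label{eq:Guerra}
\begin{aligned}
\frac{\Psi(\pi)}N\ge{}&\frac14\overline{x^2+y^2}+\frac{M_2}2-\frac{M_2^2+M_4}4-\frac3{2N}\\
&+\frac{1+r}2\log\E e^{-\overline{\ell(x+\varphi Z)}}+\frac{1-r}2\log\E e^{-\overline{\ell(y+\varphi Z)}}.
\end{aligned}
\end{equation}

\emph{Step 3: expansion.} Let $\omega:=(1+M_2)^{-1}$. For any $\alpha$, the Gibbs variational principle gives
\[
\log\E e^{-F(Z)}\ge-\E F(-\alpha+\sqrt\omega\,Z)-\tfrac12(\alpha^2+\omega-1-\log\omega).
\]
We use this with $\alpha=4\sqrt2\,s^{3/2}$ for the $x$-term in \eqref{eq:Guerra}, and with $\alpha=0$ for the $y$-term. Let $|x|\le2$, $|\varphi|\le2\sqrt s$ and $w:=\omega\varphi^2$. Taylor's formula, with $\ell''=1-\tanh^2$, $\ell^{(4)}(0)=-2$ and $\ell^{(6)}(0)=16$, gives
\[
\E\,\ell(x-\alpha\varphi+\sqrt w\,Z)=\ell(x)-\alpha\varphi x-\frac{\varphi^2x^2}2+\frac w2-\frac{w^2}4+\frac{w^3}3+O(s^4+s^2x^2+sx^4).
\]
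Since $\ell(x)\le x^2/2-cx^4$ on $[-2,2]$, we get an upper bound by replacing $\ell(x)$ with $x^2/2$ and the error with $Cs^4$.

Substitute these bounds in \eqref{eq:Guerra}. The terms containing $y$ are nonnegative and can be dropped. Also $\varphi_jx_j\ge0$ and $\omega M_2=1-\omega$. Expanding $\omega$ and $\log\omega$ in $M_2=O(s)$, we find
\[
\frac{\Psi(\pi)}N\ge-\frac r4\overline{x^2}+2\sqrt2\,s^{3/2}\,\overline{\varphi x}+\frac14\overline{\varphi^2x^2}-8s^3-\frac{M_2^3}6-\frac{M_2M_4}2-\frac{M_6}3-Cs^4-\frac CN .
\]
In the rescaled variables, uniformly in $\pi$,
\begin{equation}\label{eq:rescaled}
\frac{\Psi(\pi)}{Ns^3}\ge\overline{-6\hat x^2+8\psi\hat x+2\psi^2\hat x^2-\tfrac13\psi^6}-8-\frac16\big(\overline{\psi^2}\big)^3-\frac12\overline{\psi^2}\;\overline{\psi^4}-o(1).
\end{equation}

\emph{Step 4: convexity.} Let $\pi^*$ be the point mass at $(x_*,y_*)$, where $\hat x=\psi=1$. Fix $\delta\in(0,1)$, and apply \eqref{eq:rescaled} to $\pi^\delta:=(1-\delta)\pi^*+\delta\pi$. For this vector, $\overline{\psi^2}$ and $\overline{\psi^4}$ are $2+O(\delta)$. Linearizing the two nonlinear terms gives
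\[
\frac{\Psi(\pi^\delta)}{Ns^3}\ge\overline P-\frac{10}3-C\delta^2-o(1),\qquad P:=-6\hat x^2+8\psi\hat x+2\psi^2\hat x^2-3\psi^2-\psi^4-\frac{\psi^6}3 .
\]
We claim that $P\ge-1/3$. If $|\hat x|\le4$ and $a:=|\psi|$, then $|\hat x|=a^2$, and
\[
3P+1=(a-1)^2\big(5a^4+10a^3-6a^2+2a+1\big)\ge0,
\]
because $10a^3+2a\ge6a^2$. If $|\hat x|\ge4$, then $P=2\hat x^2+16|\hat x|-148/3>0$. The weights $k_j$ sum to $2$, so
\[
\Psi(\pi^\delta)\ge-(4+C\delta^2+o(1))Ns^3 .
\]
On the other hand, apply \eqref{eq:Yxy} at $(x_*,0)$, where $v=\eps=0$ and $w=4(1+r)s^2$. This gives
\[
\Psi(\pi^*)\le N\big(4s^2-w+w^{3/2}\big)+o(Ns^3)=-(4+o(1))Ns^3 .
\]
By convexity, $\delta\Psi(\pi)\ge\Psi(\pi^\delta)-(1-\delta)\Psi(\pi^*)$. Hence, for fixed $\delta$,
\[
\min_\pi\Psi(\pi)\ge-(4+C\delta+o(1))Ns^3 .
\]
Combine this with \eqref{eq:minimax}, and let $N\to\infty$ and then $\delta\to0$. This proves \eqref{eq:goal}. Since $4s^3=\frac4{27}r^3$, the proof of Theorem~\ref{thm:constant} is complete.

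\end{document}
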